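# A Computational Gap for Gaussian Graphical Models of Degree Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian graphical model on $p$ variables with an unknown graph of bounded degree can be learned in total variation from $O(p\log p)$ samples. We show that no polynomial-time algorithm achieves this, already at degree three, unless learning parity with noise in dimension $m$ can be broken in time $2^{\tilde O(\sqrt m)}$. If continuous learning with errors is exponentially hard, then even $p^{1+o(1)}$ samples are not enough. The bounds hold for improper learners, for any error bounded away from one, and for polynomial condition numbers. They also hold when the covariance matrix is sparse instead of its inverse.

## 1 Introduction

Graphical models describe a high-dimensional distribution with few parameters. One therefore hopes to learn the distribution from a number of observations close to the number of edges, even when the edges are unknown.

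Let $X\sim P=\mathcal N(0,\Theta^{-1})$ be a Gaussian vector in $\mathbb R^p$. Its graph joins $i\ne j$ when $\Theta_{ij}\neq0$, and we suppose that all degrees are at most $d$. Given $n$ independent copies of $X$, the task is to return a distribution $\widehat P$ close to $P$ in total variation (TV) or Kullback–Leibler (KL) divergence.

Devroye, Mehrabian and Reddad [9, Theorem 1.4] prove that the minimax TV risk is $O(\sqrt{pd\log p/n})$, with no condition on eigenvalues or edge strengths. Their estimator searches over all graphs. When the eigenvalues are bounded above and below, $\ell_1$-penalized likelihood attains the same rate in polynomial time [19]. Without that condition, the empirical covariance works with $O(p^2)$ samples. This leaves open whether any efficient estimator attains the minimax rate, even up to logarithmic factors.

Earlier work on computational barriers concerns recovery of the graph. Misra, Vuffray and Lokhov [18] recover it in time $p^{O(d)}$ when all edges are sufficiently strong. Kelner, Koehler, Meka and Moitra [13] give faster algorithms for walk-summable models and ask whether some sparse models are computationally hard to learn from few samples. Kelner, Koehler, Meka and Rohatgi [15] give low-degree evidence that efficient recovery needs nearly $d^2$ samples. Related lower bounds for sparse regression appear in [6, 11, 22]. These lower bounds all need growing sparsity, since exhaustive search over neighborhoods takes polynomial time when $d$ is constant.

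In this paper we answer the question negatively, under cryptographic assumptions, already for $d=3$. Subexponential hardness of learning parity with noise (LPN) rules out efficient learning from $p\exp((\log p)^\gamma)$ samples for some $\gamma>0$. Exponential hardness of continuous learning with errors (CLWE) rules out $p^{1+o(1)}$ samples. To our knowledge these are the first computational lower bounds for density estimation in sparse, fully observed Gaussian graphical models. We prove the same bounds for sparse covariance matrices, for which simple thresholding is minimax optimal in spectral norm [2, 7].

Our reduction uses a table of parities as the coefficient matrix of a multivariate regression. The table is a sparse matrix plus a low-rank matrix with known row space. We give the covariates almost no variance in that space, so the dense regression is statistically indistinguishable from a sparse one. We then replace each variable by a path of tightly coupled copies, which lowers the degree to three. The resulting model can be sampled without knowing its edges, and learning it lets us predict held-out labels.

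Several ingredients are borrowed. The decomposition of the parity table is the non-rigidity argument of Alman and Williams [1]. Similar polynomial approximations underlie hardness results for agnostic learning [8, 12, 20]. Our conversion of labels to Gaussian observations follows the rejection kernels of [4, 17] and the signed kernels of [16]. Tightly coupled copies are used in [14] to embed hard instances for the preconditioned lasso through graph minors.

Section 2 describes the reduction, Section 3 states its guarantees and the lower bounds, and Section 4 concludes. All proofs are in the Appendix.

## 2 Reduction from Noisy Labels

### 2.1 Notations and preliminaries

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Let $\mathcal M(p,d)$ be the set of positive definite $p\times p$ matrices with at most $d$ nonzero off-diagonal entries per row and condition number at most $p^{44}$. Define
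$$\mathcal G(p,d)=\{\mathcal N(0,\Theta^{-1}):\Theta\in\mathcal M(p,d)\},\qquad \mathcal C(p,d)=\{\mathcal N(0,\Sigma):\Sigma\in\mathcal M(p,d)\}.$$

**Definition 2.1.** A *learner* receives independent samples from $P$ and returns a sampler for a distribution $\widehat P$. Its running time includes one draw from $\widehat P$. It is a *weak learner* for a class if, for some constant $\tau>0$ and all large $p$,
$$\mathbb E\,\mathrm{TV}(\widehat P,P)\le1-\tau\quad\text{for every }P\text{ in the class}.$$

The output need not be sparse or Gaussian. Since $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$, every precision matrix estimator with bounded KL risk is a weak learner.

We use two problems in dimension $m$. Each has an input $x$, a secret $s$, a label $y$ and a signal $f_s(x)\in[-1,1]$.

* **LPN.** The input is uniform on $\{\pm1\}^m$, the secret is a uniform subset of $\{1,\dots,m\}$, and $f_s(x)=\prod_{j\in s}x_j$. The label $y\in\{\pm1\}$ has mean $\rho f_s(x)$, for a constant $\rho\in(0,1)$.
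* **CLWE** [5]. The input is $\mathcal N(0,I_m)$, the secret is a uniform unit vector, and $f_s(x)=\cos(6\sqrt m\langle s,x\rangle)$. The label is $y=6\sqrt m\langle s,x\rangle+\zeta/m \bmod 2\pi$, with $\zeta\sim\mathcal N(0,1)$.

In the *planted* case an algorithm sees independent pairs $(x,y)$ with a common random secret. In the *null* case the labels are uniform and independent of the inputs. The *advantage* is the difference between the probabilities of answering "planted" in the two cases.

For $1\le k\le m$ we define functions $h_k$ of the label. For LPN, let $h_k(y)=y/\rho$ for odd $k$ and $h_k(y)=1$ for even $k$. For CLWE, let
$$h_k(y)=2^{-k}\sum_{j=0}^k\binom kj e^{(k-2j)^2/(2m^2)}\cos((k-2j)y).$$
They are bounded by $A=\max(2,1/\rho)$, and
$$\mathbb E_{\rm planted}[h_k(y)\mid x,s]=f_s(x)^k,\qquad \mathbb E_{\rm null}\,h_1(y)=0. \tag{1}$$
For CLWE this follows from the binomial expansion of $\cos^k$, because the noise multiplies the $j$th harmonic by $e^{-j^2/(2m^2)}$.

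All asymptotics are as $m\to\infty$, and $m$ is assumed large. Let $p,d,g,t$ be integer functions of $m$, computable in time $p^{O(1)}$, and put $r=\binom{m+t}{t}$. We call them *admissible* if
$$1\le t\le m,\qquad g\ge m^7,\qquad 3\le d\le p/g^4,\qquad r^3\le p\le e^{m/8}, \tag{2}$$
and
$$t\ge\sqrt{2m\log(8g)}\ \ \text{for LPN},\qquad \Big(\frac{12e\sqrt{m\log(8g)}}{t}\Big)^{t}\le\frac1p\ \ \text{for CLWE}. \tag{3}$$
The parameter $g$ governs the size of the gap. Set
$$N=\lfloor\sqrt{pd/11}\rfloor,\qquad R=gN,\qquad n=\lfloor RN/m^6\rfloor,\qquad \theta=\frac1{2m\sqrt n}.$$
It follows from (2) that
$$N\ge \frac{dg^2}{4},\quad r=o(N),\quad R\le p,\quad 16R\le n\le p^2,\quad n\ge\frac{g\,pd}{12m^6},\quad \frac{m^4}4\le\theta^2RN\le m^4. \tag{4}$$

### 2.2 Construction of the models

Take inputs $x_1,\dots,x_N$ and independent secrets $s_1,\dots,s_R$. Let $F$ be the $R\times N$ matrix with entries $F_{ai}=f_{s_a}(x_i)$.

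For LPN, let $\Phi(x)$ list the multilinear monomials of degree at most $t$. For CLWE, let it list the symmetric tensors $(x/\sqrt{2m})^{\otimes k}$, $0\le k\le t$, in orthonormal coordinates. The matrix $\Phi$ with rows $\Phi(x_i)$ has at most $r$ columns. Put
$$\Gamma=(I_N+p^5\Phi\Phi^T)^{-1}.$$
This matrix does not depend on the secrets.

**Definition 2.2.** For $B\in\mathbb R^{R\times N}$, let $P_B$ be the law of $(z,w)$, where $z\sim\mathcal N(0,\Gamma)$ and $w=\theta Bz+\xi$, with $\xi\sim\mathcal N(0,I_R)$ independent of $z$. Its precision matrix is
$$\Omega_B=\begin{pmatrix}\Gamma^{-1}+\theta^2B^TB&-\theta B^T\\-\theta B&I_R\end{pmatrix}.$$

We now give each coordinate $c$ of $(z,w)$ a path of $k_c$ copies. Take $k_c=\lceil 2N/(d-2)\rceil$ for coordinates of $z$ and $k_c=\lceil N/(g(d-2))\rceil$ for coordinates of $w$. Then
$$\sum_ck_c\le \frac{3N^2}{d-2}+N+R\le\frac{11N^2}{d}\le p.$$
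Lengthen one path so that the total is exactly $p$, and index $X\in\mathbb R^p$ as $(X_{c,j})$. Let $J^TX=(X_{c,1})_c$ be the vector of first copies. Let $DX$ be the vector of all increments $X_{c,j+1}-X_{c,j}$.

**Definition 2.3.** The *expansion* of $v\in\mathbb R^{N+R}$ is the unique $X$ with $J^TX=v$ and $DX=p^{-17}\zeta$, where $\zeta$ is a fresh standard Gaussian vector. We write $\bar P_B$ for the law of the expansion of $v\sim P_B$.

The precision matrix of $\bar P_B$ is $J\Omega_BJ^T+p^{34}D^TD$.

### 2.3 Distinguishing algorithm

Let $\varphi$ be the standard normal density. Define the Hermite polynomials by $e^{au-a^2/2}=\sum_ka^k\mathrm{He}_k(u)/k!$, and put
$$\ell(u,y)=1+2\sum_{k=1}^m\frac{h_k(y)\,\mathrm{He}_k(u)}{m^k\,k!}.$$
Taking absolute values of the coefficients in the generating function gives $|\ell-1|\le2A(e^{|u|/m+1/(2m^2)}-1)$. Hence $0\le\ell\le2$ when $|u|\le m^{3/4}$. Let $\psi_y$ be the probability density proportional to $\varphi(u)\ell(u,y)$ on this interval. It can be sampled by rejection from $\varphi$.

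**Algorithm 2.1.** The data are $x_1,\dots,x_N$ and an $R\times N$ table of labels $y_{ai}$. Either each row $a$ is planted with secret $s_a$, or all labels are null.

* **(S1)** Hold out each label independently with probability $1/2$. Put $H_{ai}=h_1(y_{ai})$ if it is held out, and $H_{ai}=0$ otherwise.
* **(S2)** Draw $Y_{ai}$ from $\varphi$ if the label is held out, and from $\psi_{y_{ai}}$ otherwise.
* **(S3)** Draw $Z\in\mathbb R^{N\times n}$ with independent $\mathcal N(0,\Gamma)$ columns. If $\|Z\|>2\sqrt n$, answer "null". Otherwise draw a standard Gaussian matrix $G\in\mathbb R^{R\times n}$ and put
$$V=\frac{YZ}{2\sqrt n}+G\Big(I_n-\frac{Z^TZ}{4n}\Big)^{1/2}.$$
* **(S4)** Expand the $n$ columns of $\binom ZV$ independently, and run the learner on them to obtain $\widehat P$.
* **(S5)** Draw $X\sim\widehat P$ and put $(z,w)=J^TX$. Answer "planted" if and only if $w^THz>m|w||z|$.

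We describe the algorithm with exact reals. Its sampling and linear algebra can be performed to any polynomial number of bits in polynomial time. The simulated models have inverse-polynomial variances or larger, so a learner reading rounded data receives the same input with probability $1-o(1)$.

## 3 Theoretical Properties

Throughout this section the parameters are admissible. The first proposition shows that $F$ is nearly sparse modulo the columns of $\Phi$.

**Proposition 3.1.** *With probability $1-o(1)$ over the inputs and secrets, $\|\Phi\|_F\le p$ and*
$$F=W\Phi^T+E+\Delta,\qquad \|W\|_F^2\le p^5,\quad\|E\|_F^2\le p^6,\quad\|\Delta\|_F\le1,$$
*where $E$ has at most $N/g$ nonzero entries in each row and at most $N$ in each column.*

The second shows that edges can be moved along the paths at almost no statistical cost.

**Proposition 3.2.** *Let $\Omega$ be symmetric with eigenvalues in $[p^{-8},p^8]$ and at most $(d-2)k_c$ nonzero off-diagonal entries in each row $c$. Put $\Theta_0=J\Omega J^T+p^{34}D^TD$. Then there is $\Theta_1\in\mathcal M(p,d)$ with*
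$$\mathrm{KL}\big(\mathcal N(0,\Theta_0^{-1})\,\|\,\mathcal N(0,\Theta_1^{-1})\big)=\mathrm{KL}\big(\mathcal N(0,\Theta_1)\,\|\,\mathcal N(0,\Theta_0)\big)\le p^{-3}.$$

Together they imply that the learner sees a legitimate instance in the planted case. The algorithm never computes $E$ or $\Theta_1$.

**Proposition 3.3.** *In the planted case, condition on inputs and secrets satisfying Proposition 3.1. There is $P^*\in\mathcal G(p,d)$ such that $\mathrm{TV}(\bar P_F,P^*)=o(1)$ and the sample in (S4) is within $o(1)$ of $(P^*)^{\otimes n}$ in total variation. Both bounds are uniform in the conditioning.*

**Proposition 3.4.** *Suppose $\mathcal G(p,d)$ has a weak learner that uses at most $n$ samples and time $T$. Then the underlying problem, LPN or CLWE, has a distinguisher with advantage at least $\tau/(2p)$ and running time $T+p^{O(1)}$.*

Call a problem *$T(m)$-hard* if no randomized algorithm running in time $T(m)$ has advantage at least $1/T(m)$ for all large $m$. We use the following assumptions separately.

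**Assumption 3.1.** For some $\rho\in(0,1)$ and $\alpha\in(1/2,1)$, LPN is $2^{m^\alpha}$-hard.

**Assumption 3.2.** For some $c_0>0$, CLWE is $2^{c_0m}$-hard.

The best known running time for LPN is $2^{O(m/\log m)}$ [3], which is consistent with every $\alpha<1$. Hardness beyond $2^{\sqrt m}$ is an established cryptographic assumption [21]. Our CLWE parameters lie in the range where [5] gives a quantum reduction from approximating worst-case lattice problems in dimension $m$ within polynomial factors. The known algorithms for those problems take exponential time.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1)$, and let $d=d(p)$ be efficiently computable with $3\le d\le p^{1-\varepsilon}$.*

*(a) Under Assumption 3.1, for every $0<\gamma<2-1/\alpha$, no polynomial-time weak learner for $\mathcal G(p,d)$ uses at most $pd\exp((\log p)^\gamma)$ samples.*

*(b) Under Assumption 3.2, for every $C$ there is $\delta>0$ such that no weak learner for $\mathcal G(p,d)$ runs in time $O(p^C)$ and uses at most $p^{1+\delta}d$ samples.*

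Since $O(pd\log p)$ samples suffice with unlimited computation [9], the gap exceeds every power of $\log p$. The exponent $\gamma$ can be taken close to one when $\alpha$ is close to one.

Proposition 3.4 also has an unconditional reading. Suppose degree-three models could be learned in polynomial time from $p(\log p)^k$ samples, for an integer $k$. Take $g=m^{k+7}$, $t=\lceil\sqrt{2m\log(8g)}\rceil$ and $p=r^3$. Then LPN would have a distinguisher whose running time and inverse advantage are both $\exp(O(\sqrt m\log^{3/2}m))$.

The same gap appears for sparse covariance matrices.

**Theorem 3.2.** *The minimax TV risk over $\mathcal C(p,d)$ with $n$ samples is $O(\sqrt{pd\log p/n})$ for every $n$. Both parts of Theorem 3.1 hold with $\mathcal C(p,d)$ in place of $\mathcal G(p,d)$.*

## 4 Conclusion

Under either assumption, no efficient estimator attains the minimax rate for sparse Gaussian models up to polylogarithmic factors. This holds with only three off-diagonal entries per row, where every neighborhood regression can be solved by enumeration. A restriction beyond sparsity, such as a bounded condition number, is therefore necessary for efficient optimal estimation. We have not determined the exact sample complexity of efficient learning. The exponent $\delta$ in Theorem 3.1(b) depends on the running time, and the range up to $p^2$ samples remains open.

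## A Appendix

### A.1 Proof of Proposition 3.1

For each row $a$ we construct a vector $W_a$ and declare some entries $(a,i)$ *exceptional*.

*LPN.* Draw independent uniform vectors $u_a\in\{\pm1\}^m$, used only in this proof. Put $S_a(x)=\sum_{j\in s_a}(1-u_{aj}x_j)/2$, so that $f_{s_a}(x)=f_{s_a}(u_a)(-1)^{S_a(x)}$. Write $|s_a|$ for the size of $s_a$, and call $(a,i)$ exceptional if $|S_a(x_i)-|s_a|/2|>t/2$.

Conditionally on $(s_a,u_a)$, and also conditionally on $(s_a,x_i)$, the variable $S_a(x_i)$ is binomial with parameters $|s_a|$ and $1/2$. By Hoeffding's inequality and (3), the entry is exceptional with conditional probability at most $2e^{-t^2/(2m)}\le1/(4g)$.

Let $b_a=\lceil(|s_a|-t)/2\rceil$ and
$$q_a(x)=f_{s_a}(u_a)(-1)^{b_a}\sum_{k=0}^t(-2)^k\binom{S_a(x)-b_a}{k}.$$
This polynomial has degree at most $t$. At a nonexceptional entry, $0\le S_a(x_i)-b_a\le t$, so the binomial theorem gives $q_a(x_i)=F_{ai}$.

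On the whole cube $|S_a-b_a|\le m$, so each binomial coefficient has absolute value at most $\binom{m+k}{k}\le r$. As $2^t\le r$, we get $|q_a|\le2r^2$. By Parseval's identity, $q_a(x)=\langle W_a,\Phi(x)\rangle$ with $|W_a|\le2r^2\le r^5$. Also $|\Phi(x)|\le\sqrt r$.

*CLWE.* Put $v=2\sqrt{\log(8g)}$, and call $(a,i)$ exceptional if $|\langle s_a,x_i\rangle|>v$. By the chi-square tail bound, all $|x_i|^2\le2m$ except with probability $Ne^{-0.15m}=o(1)$. On this event $|\Phi(x_i)|\le\sqrt{t+1}\le\sqrt r$.

Given $s_a$, an entry is exceptional with probability at most $2e^{-v^2/2}\le1/(4g)$. For a fixed unit vector $e$ we have the spherical cap bound
$$\mathbb P(|\langle s,e\rangle|>u)\le2e^{-mu^2/2}. \tag{5}$$
Thus, given $x_i$ with $|x_i|^2\le2m$, the probability is at most $2e^{-v^2/4}=1/(4g)$.

Let $q_a(x)$ be the Taylor polynomial of the cosine of order $t-1$, evaluated at $6\sqrt m\langle s_a,x\rangle$. At a nonexceptional entry, (3) gives
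$$|q_a(x_i)-F_{ai}|\le(6\sqrt m\,v)^t/t!\le1/p.$$
We have $q_a(x)=\langle W_a,\Phi(x)\rangle$, where the $k$th block of $W_a$ has norm at most $(6\sqrt2\,m)^k/k!\le9^kr$. Hence $|W_a|\le2\cdot9^tr\le r^5$.

*Both cases.* Given the randomness of a row, its exceptional indicators are independent, and their sum has mean at most $N/(4g)$. Given the input of a column, the same holds with mean at most $R/(4g)=N/4$. By (4), $N/g\gg\log p$. Chernoff's inequality and a union bound therefore show that, with probability $1-o(1)$, each row has at most $N/g$ exceptional entries and each column has at most $N$.

Let $W$ have rows $W_a$. Let $E$ equal $F-W\Phi^T$ on the exceptional entries and zero elsewhere, and let $\Delta$ be the remainder. Then $|E_{ai}|\le1+r^{11/2}\le p^2$ and $|\Delta_{ai}|\le1/p$. The norm bounds follow from $N,R\le p$ and $r\le p^{1/3}$. ∎

### A.2 Proof of Proposition 3.2

For each $c$, assign every neighbor $c'$ of $c$ in $\Omega$ to a copy $j(c,c')\le k_c$, with at most $d-2$ neighbors per copy. Define the symmetric matrix $\Theta_1$ by
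$$X^T\Theta_1X=\sum_c\Omega_{cc}X_{c,1}^2+\sum_{c\ne c':\,\Omega_{cc'}\ne0}\Omega_{cc'}X_{c,j(c,c')}X_{c',j(c',c)}+p^{34}|DX|^2.$$
Each copy has at most two neighbors on its path and at most $d-2$ others.

Suppose $X^T\Theta_0X=1$. Then $|X_{c,1}|\le p^4$ and $|DX|\le p^{-17}$, so $|X_{c,j}-X_{c,1}|\le p^{-33/2}$ by Cauchy–Schwarz. Each product in the second sum therefore differs from $X_{c,1}X_{c',1}$ by at most $3p^{-25/2}$. There are at most $p^2$ products, with coefficients of size at most $p^8$. The total change is at most $3p^{-5/2}\le p^{-2}$, which proves
$$(1-p^{-2})\Theta_0\preceq\Theta_1\preceq(1+p^{-2})\Theta_0.$$

The same bounds give $|X|^2\le4p^9$, while $\|\Theta_0\|\le p^8+4p^{34}$. So $\Theta_1$ is positive definite with condition number at most $40p^{43}\le p^{44}$.

Finally, let $\mu_j\in[1-p^{-2},1+p^{-2}]$ be the eigenvalues of $\Theta_0^{-1}\Theta_1$. Both divergences equal $\frac12\sum_j(\mu_j-1-\log\mu_j)\le p^{-3}$. ∎

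### A.3 Proof of Proposition 3.3

*Step 1: the law of $Y$.* Orthogonality of the Hermite polynomials gives $\int\varphi\ell=1$ and $\int\varphi\ell^2\le2$. By Cauchy–Schwarz, $\int_{|u|>m^{3/4}}\varphi|\ell|\le2e^{-m^{3/2}/4}$. Hence $\psi_y$ is within $4e^{-m^{3/2}/4}$ of $\varphi\,\ell(\cdot,y)$ in $L^1$.

Given the inputs and secrets, the entries of $Y$ are independent with densities $\frac12\varphi+\frac12\mathbb E\psi_{y_{ai}}$. By (1),
$$\tfrac12\varphi(u)+\tfrac12\varphi(u)\,\mathbb E\,\ell(u,y_{ai})=\varphi(u)\sum_{k=0}^m\frac{(F_{ai}/m)^k\,\mathrm{He}_k(u)}{k!}.$$
The full series equals $\varphi(u-F_{ai}/m)$. The omitted part has $L^1$ norm at most $(\sum_{k>m}m^{-2k}/k!)^{1/2}\le m^{-m}$. There are at most $p^2\le e^{m/4}$ entries. Thus $Y$ is within $o(1)$ in total variation of $F/m+G'$, where $G'$ is standard Gaussian.

*Step 2: the law of the sample.* Since $\Gamma\preceq I$ and $N\le n/16$, the standard bound on the norm of a Gaussian matrix gives $\mathbb P(\|Z\|>2\sqrt n)\le e^{-n/4}$. Replace $Y$ by $F/m+G'$ and condition on $Z$ with $\|Z\|\le2\sqrt n$. The rows of $V-\theta FZ$ are then independent centered Gaussians with covariance
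$$\frac{Z^TZ}{4n}+\Big(I_n-\frac{Z^TZ}{4n}\Big)=I_n.$$
So the columns of $\binom ZV$ are jointly within $o(1)$ of $P_F^{\otimes n}$. The sample in (S4) is therefore within $o(1)$ of $\bar P_F^{\otimes n}$.

*Step 3: replacing $F$ by $E$.* The definition of $\Gamma$ gives $\Phi^T\Gamma\Phi\preceq p^{-5}I$. Hence
$$n\,\mathrm{KL}(P_F\|P_E)=\frac{n\theta^2}2\|(F-E)\Gamma^{1/2}\|_F^2\le n\theta^2\big(p^{-5}\|W\|_F^2+\|\Delta\|_F^2\big)\le\frac1{2m^2}. \tag{6}$$
By Pinsker's inequality and data processing, $\mathrm{TV}(\bar P_F^{\otimes n},\bar P_E^{\otimes n})=o(1)$.

*Step 4: lowering the degree.* In $\Omega_E$, each coordinate of $z$ has at most $2N$ neighbors and each coordinate of $w$ has at most $N/g$. Moreover,
$$\|\Omega_E\|\le2+p^5\|\Phi\|^2+\|E\|^2\le p^8,\qquad \operatorname{tr}\Omega_E^{-1}\le N+R+\|E\|_F^2\le p^8.$$
Proposition 3.2 gives $P^*\in\mathcal G(p,d)$ with $n\,\mathrm{KL}(\bar P_E\|P^*)\le1/p$. Pinsker's inequality and the triangle inequality prove both claims. ∎

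### A.4 Proof of Proposition 3.4

*Null case.* Condition on the inputs, the held-out positions, the remaining labels, and all randomness of the algorithm and learner. This fixes $(z,w)$ in (S5), while the held-out labels remain independent and uniform. By (1), $w^THz$ has mean zero and variance at most $A^2|w|^2|z|^2$. The algorithm answers "planted" with probability at most $A^2/m^2$.

*Planted case: two matrix estimates.* We claim that
$$\operatorname{tr}(F^TH\Gamma)\ge\big(\tfrac14-o_P(1)\big)RN,\qquad \|F\|\,\|H\|_F=o_P(RN). \tag{7}$$
Define $K_{ij}=\mathbb E_s f_s(x_i)f_s(x_j)$. For $i\neq j$ and independent secrets $s,s'$,
$$\mathbb EK_{ij}^2=\mathbb E_{s,s'}\big(\mathbb E_xf_s(x)f_{s'}(x)\big)^2\le3e^{-m/8}.$$
For LPN the middle expression equals $2^{-m}$. For CLWE the inner expectation is $\frac12(e^{-18m|s-s'|^2}+e^{-18m|s+s'|^2})$. This is at most $e^{-18m}$ unless $|\langle s,s'\rangle|>1/2$, which has probability at most $2e^{-m/8}$ by (5).

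As $N\le e^{m/8}$, it follows that $\mathbb E\|K\|_F^2\le4N$. The diagonal entries of $K$ are independent, lie in $[0,1]$, and have mean at least $1/2$. The matrix $I-\Gamma$ has rank at most $r$ and norm at most one. Hence
$$\operatorname{tr}(K\Gamma)\ge\operatorname{tr}K-\sqrt r\,\|K\|_F\ge N/2-o_P(N).$$

Given the inputs, the rows of $(F,H)$ are independent, and $F_{ai}H_{aj}$ has mean $K_{ij}/2$. Thus
$$\mathbb E\|F^TH/R-K/2\|_F^2\le A^2N/g,\qquad\mathbb E\|F^TF/R-K\|_F^2\le N/g.$$
The first bound and $\|\Gamma\|_F\le\sqrt N$ prove the first part of (7). The second gives $\|F\|^2\le\|F^TF\|_F=O_P(R\sqrt N)$. Together with $\|H\|_F\le A\sqrt{RN}$, this proves the second part.

*Planted case: a true sample passes the test.* Given $F$, $H$ and $\Gamma$, draw a fresh $(z,w)\sim P_F$. Then
$$w^THz=\theta\,z^TF^THz+\xi^THz.$$
The quadratic form $z^TF^THz$ has conditional mean $\operatorname{tr}(F^TH\Gamma)$ and conditional variance at most $2\|F\|^2\|H\|_F^2$. The last term has second moment at most $A^2RN$. By (7) and (4),
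$$w^THz\ge\big(\tfrac18-o_P(1)\big)m^2\sqrt{RN}.$$
On the other hand, $\mathbb E|z|^2\le N$ and $\mathbb E|w|^2\le R+\theta^2RN\le2R$. So $m|w||z|=O_P(m\sqrt{RN})$. Writing $\mathcal A_H\subset\mathbb R^p$ for the acceptance set in (S5), we have shown that $\mathbb E\,\bar P_F(\mathcal A_H)\to1$.

*Planted case: the learner's sample.* Proposition 3.3 and the learner's guarantee give $\mathbb E\,\mathrm{TV}(\widehat P,\bar P_F)\le1-\tau+o(1)$. Here we take $\widehat P$ to be the point mass at zero if (S3) stops early. For every realization, even though $H$ and $\widehat P$ are dependent,
$$\widehat P(\mathcal A_H)\ge\bar P_F(\mathcal A_H)-\mathrm{TV}(\widehat P,\bar P_F).$$
The algorithm therefore answers "planted" with probability at least $\tau-o(1)$.

*From $R$ secrets to one.* Given $N$ pairs $(x_i,y_i)$, choose $j$ uniformly from $\{1,\dots,R\}$. Fill rows $a<j$ with planted labels for fresh secrets, row $j$ with the given labels, and rows $a>j$ with null labels. Run Algorithm 2.1. The differences in acceptance probability telescope over $j$, so the advantage is at least $(\tau-o(1))/R\ge\tau/(2p)$. ∎

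### A.5 Proof of Theorem 3.1

In each part we suppose that the learner exists, choose admissible parameters, and apply Proposition 3.4.

(a) Choose $\gamma'>\gamma$ and $\alpha'\in(1/2,\alpha)$ with $\gamma'<2-1/\alpha'$. Put
$$p=\lceil e^{m^{\alpha'}}\rceil,\qquad g=\lceil e^{(\log p)^{\gamma'}}\rceil,\qquad t=\lceil\sqrt{2m\log(8g)}\rceil.$$
Then $t=O(m^{(1+\alpha'\gamma')/2})$, and this exponent is less than $\alpha'$. So $\log r\le t\log(m+1)=o(\log p)$. Also $g=p^{o(1)}$, and $g$ exceeds every power of $m$. The parameters are therefore admissible.

By (4), $n\ge pd\exp((\log p)^\gamma)$. The resulting distinguisher has running time and inverse advantage $e^{O(m^{\alpha'})}$, contradicting Assumption 3.1.

(b) For a small constant $\nu\in(0,1)$, put $h=\nu\log(2e/\nu)$ and
$$t=\lfloor\nu m\rfloor,\qquad p=\lceil e^{3hm}\rceil,\qquad g=\lceil p^{2\delta}\rceil.$$
Then $r\le(2em/t)^t\le e^{hm}$, so $r^3\le p$. The running time and inverse advantage in Proposition 3.4 are at most $p^{C'}$, where $C'$ depends only on $C$. Fix $\nu$ so small that $3h\le1/10$ and $3hC'<c_0\log2$.

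As $m\to\infty$,
$$\frac{12e\sqrt{m\log(8g)}}t\to\frac{12e\sqrt{6h\delta}}{\nu}.$$
Choose $\delta\in(0,\varepsilon/8)$ so that this limit is below $e^{-4h/\nu}$. The left side of the CLWE condition in (3) is then at most $e^{-4hm+O(1)}\le1/p$. Since $8\delta<\varepsilon$, we also have $dg^4\le p$, so the parameters are admissible.

By (4), $n\ge p^{1+\delta}d$. The distinguisher has running time and inverse advantage at most $2^{c_0m}$, contradicting Assumption 3.2. ∎

### A.6 Proof of Theorem 3.2

*Upper bound.* The minimax TV risk of a class of densities is $O(\sqrt{v/n})$, where $v$ is the VC dimension of the sets on which one density in the class exceeds another [9, Theorem 2.1]. Here these sets have the form $\{x:x^T(\Sigma_2^{-1}-\Sigma_1^{-1})x>b\}$.

There are at most $p^{2pd}$ pairs of sparsity patterns. Fix a pair and multiply the inequality by $\det\Sigma_1\det\Sigma_2$. For each $x$, it becomes a polynomial inequality of degree at most $2p+1$ in at most $q=2p(d+1)+1$ parameters.

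By Warren's theorem in the form given in [10], $v\ge q$ real polynomials of degree at most $k$ in $q$ variables have at most $(8ekv/q)^q$ sign patterns. A shattered set of size $v\ge q$ therefore satisfies
$$2^v\le p^{2pd}\big(8e(2p+1)v/q\big)^q.$$
This gives $v=O(pd\log p)$.

*Lower bounds.* It suffices to prove Proposition 3.4 for $\mathcal C(p,d)$, since Appendix A.5 then applies unchanged. Let $Q_B$ be the law of $(z',w)$, where
$$w\sim\mathcal N(0,I_R),\qquad z'=\theta B^Tw+\xi',\qquad \xi'\sim\mathcal N(0,\Gamma^{-1})\text{ independent of }w.$$
Its covariance matrix is $\Omega_{-B}$. Modify Algorithm 2.1 as follows.

* In (S3), draw a standard Gaussian $V\in\mathbb R^{R\times n}$, and answer "null" if $\|V\|>2\sqrt n$. With fresh standard Gaussian matrices $G_1,G_2$, put
$$Z=\frac{Y^TV}{2\sqrt n}+G_1\Big(I_n-\frac{V^TV}{4n}\Big)^{1/2}+p^{5/2}\Phi G_2.$$
* In (S4), expand a column $v$ as $X=Jv+p^{17}D^T\zeta$.
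* In (S5), obtain $(z',w)$ by summing $X$ along each path, and apply the test with $z=\Gamma z'$.

Since $R\le n/16$, Steps 1 and 2 of Appendix A.3 show that the columns of $\binom ZV$ are jointly within $o(1)$ of $Q_F^{\otimes n}$. The quantity $n\,\mathrm{KL}(Q_F\|Q_E)$ equals the one in (6).

The new expansion of $Q_E$ has covariance $J\Omega_{-E}J^T+p^{34}D^TD$. The matrix $\Omega_{-E}$ has the same eigenvalues and support as $\Omega_E$. The second divergence in Proposition 3.2 therefore yields a model in $\mathcal C(p,d)$ satisfying the conclusions of Proposition 3.3.

The null analysis is unchanged. In the planted case, summing along paths inverts the expansion, because each column of $D^T$ sums to zero on every path. For a fresh sample from $Q_F$,
$$w^THz=\theta\,w^TH\Gamma F^Tw+w^TH\Gamma\xi'.$$
The quadratic form again has conditional mean $\operatorname{tr}(F^TH\Gamma)$ and conditional variance at most $2\|F\|^2\|H\|_F^2$. As $\Gamma\xi'\sim\mathcal N(0,\Gamma)$, the last term has second moment at most $A^2RN$. Finally, $\mathbb E|w|^2=R$ and $\mathbb E|z|^2\le N+\theta^2RN\le2N$.

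By (7), a true sample passes the test with probability $1-o(1)$. The last two steps of Appendix A.4 complete the proof. ∎
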